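\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\bf A sharp lower bound for stationary three-operator splittings that unify Douglas--Rachford and the two reflected methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Xia and Cai proposed a splitting method for $0\in Ax+Bx+Cx$ that reduces to the Douglas--Rachford, reflected forward-backward or forward-reflected-backward method when one operator vanishes. Their analysis needs $B$ to be cocoercive, although none of these three methods does. We show that the unification forces this loss, and we measure it. We consider all stationary linear splitting schemes that have the three reductions and are consistent on constant operators, allowing any finite memory and any finite number of operator evaluations per iteration. Suppose that $A,B,C$ are monotone and $L$-Lipschitz, $B$ is $\mu$-strongly monotone, and $\kappa=L/\mu\ge2$. For every stepsize, the worst-case linear convergence factor of such a scheme is at least $1-K\kappa^{-4/3}$, where $K$ depends only on the scheme. The exponent is sharp: the unrelaxed method of Wang, Xia and Cai achieves a factor of at most $1-\kappa^{-4/3}/96$. Without strong monotonicity, every such scheme has, for every stepsize, a divergent orbit on a skew-symmetric linear problem in $\mathbb{R}^4$. The cause is a parity obstruction, which disappears if the Douglas--Rachford reduction is given up. We construct a method that contains both reflected methods, converges weakly for monotone $L$-Lipschitz $B$ with stepsizes up to $1/(7L)$, and achieves a factor $1-c/\kappa$ on the class above.
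\end{abstract}

\section{Introduction}
Let $A$ and $C$ be maximal monotone operators on a real Hilbert space $\mathcal{H}$, and let $B:\mathcal{H}\to\mathcal{H}$ be monotone and $L$-Lipschitz. We are concerned with the inclusion
\begin{equation}\label{cp}
0\in Ax+Bx+Cx,
\end{equation}
which is assumed to be solvable. For $\beta$-cocoercive $B$, Wang, Xia and Cai \cite{WXC} introduced the iteration
\begin{equation}\label{wxc}
\begin{cases}
x^{k+1}=J_{\gamma C}(z^k-\gamma By^k),\\
y^{k+1}=J_{\gamma A}(2x^{k+1}-z^k),\\
z^{k+1}=z^k+\lambda(y^{k+1}-x^{k+1}),
\end{cases}
\end{equation}
and proved weak convergence for $\lambda\in(0,2)$ and $0<\gamma<2\beta\lambda(2-\lambda)/(8-3\lambda)$. What distinguishes \eqref{wxc} from the Davis--Yin method \cite{DY} is its list of special cases. For $\lambda=1$, it becomes the Douglas--Rachford (DR) method \cite{LM} if $B=0$, the reflected forward-backward (RFB) method \cite{CV,Mal} if $A=0$, and the forward-reflected-backward (FRB) method \cite{MT} if $C=0$. The paper \cite{WXC} closes by asking whether larger stepsizes are possible and whether strong monotonicity yields a linear rate.

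The purpose of RFB and FRB is to dispense with cocoercivity, and their earlier three-operator extensions keep this feature. Ryu and V\~u \cite{RV} combined DR with FRB; they also showed by an example that a natural combination of DR with Tseng's method can diverge. Rieger and Tam \cite{RT} combined DR with FRB for $\gamma<1/(8L)$, and DR with RFB for $\gamma<1/(22L)$. A recent multi-operator framework with reflected terms is given in \cite{ZFDL}. On the side of lower bounds, Shehu \cite{She} showed that neither FRB nor RFB admits $\gamma\ge1/(2L)$ in general. Ryu \cite{Ryu} proved the impossibility of a frugal three-operator resolvent splitting without lifting, and related bounds on memory appear in \cite{MT2,MBG}. These impossibility results concern methods that call each operator once, and additional memory circumvents them.

Is cocoercivity, then, a feature of the proof in \cite{WXC}, of the particular iteration \eqref{wxc}, or of the unification itself? We show that, among consistent stationary linear schemes, it comes from the unification. Neither additional memory nor additional operator calls remove it. Our results are the following.
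\begin{enumerate}
\item Every such scheme that reduces to DR, RFB and FRB diverges on some monotone Lipschitz problem, however small the stepsize. If all three operators are $L$-Lipschitz and $B$ is $\mu$-strongly monotone with $\kappa=L/\mu\ge2$, its worst-case convergence factor is at least $1-K\kappa^{-4/3}$ for every stepsize. Here $K$ depends on the scheme (Theorem~\ref{main}). The same holds for \eqref{wxc} with any fixed $\lambda\in(0,2)$.
\item If $A$ and $B$ are $L$-Lipschitz and $B$ is $\mu$-strongly monotone, then \eqref{wxc} with $\lambda=1$ and $\gamma=\kappa^{-1/3}/(16L)$ has a convergence factor of at most $1-\kappa^{-4/3}/96$ (Theorem~\ref{upper}). This answers the second question of \cite{WXC} for such problems, with the exact exponent.
\item RFB and FRB alone can be unified without cocoercivity. We give a method with one call to each operator that converges for $\gamma\le1/(7L)$, and whose convergence factor on the problems of item~2 is at most $1-c/\kappa$ (Theorem~\ref{newthm}).
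\end{enumerate}
Together with \cite{RT}, this shows that any two of DR, RFB and FRB can be unified without cocoercivity, whereas all three cannot be unified in this way by a consistent stationary linear scheme.

The lower bound rests on a real number that we attach to a scheme and call its index. The index is a sum of three terms, one for each pair of operators. Each of DR, RFB and FRB contributes $+1$ or $-1$, so the index of a unifying scheme is odd. A nonzero index produces an instability on three noncommuting skew operators. Several tools are borrowed. We describe algorithms as linear systems in feedback with the operators, as in \cite{LRP,UBTG}, and we obtain lower bounds from eigenvalues, as in \cite{ASS}. Our normalization is a real-valued version of the shift equivalence of \cite{ZLU}.

Section~\ref{s2} fixes notation. Section~\ref{s3} defines the class of schemes and proves the lower bound and the matching upper bound. Section~\ref{s4} presents and analyzes the new method, and Section~\ref{s5} discusses the scope of the results.

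\section{Notations and preliminary results}\label{s2}
We use the terminology of \cite{BC}. The resolvent of a maximal monotone operator $T$ is $J_T=(\Id+T)^{-1}$. Both $J_T$ and $2J_T-\Id$ are nonexpansive. We write $\one=(1,\dots,1)^\top$, and real matrices act on tuples of vectors of $\mathcal{H}$ in the usual way.

For $0<\mu\le L$, let $\mathcal{P}(\mu,L)$ be the class of problems \eqref{cp} in which $A,B,C:\mathcal{H}\to\mathcal{H}$ are monotone and $L$-Lipschitz and $B$ is $\mu$-strongly monotone. Such a problem has a unique solution $x^*$, and $B$ is $(\mu/L^2)$-cocoercive. We always put $\kappa=L/\mu$.

For an ordered pair $(M,N)$ of single-valued operators, the three classical methods are
\begin{align}
\mathrm{DR}(M,N):\quad&x^{k+1}=J_{\gamma M}\big(J_{\gamma N}(x^k-\gamma Mx^k)+\gamma Mx^k\big),\label{DR}\\
\mathrm{RFB}(M,N):\quad&x^{k+1}=J_{\gamma M}\big(x^k-\gamma N(2x^k-x^{k-1})\big),\label{RFB}\\
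\mathrm{FRB}(M,N):\quad&x^{k+1}=J_{\gamma M}\big(x^k-2\gamma Nx^k+\gamma Nx^{k-1}\big).\label{FRB}
\end{align}
Here \eqref{DR} is the usual DR iteration, written for the shadow sequence $x^{k+1}=J_{\gamma M}(z^k)$.

We identify $\mathbb{R}^4$ with the quaternions $\mathbb{H}$, with units $1,\qi,\qj,\qk$. The linear map $x\mapsto\tau x$ has norm $|\tau|$ and satisfies $\langle\tau x,x\rangle=(\re\tau)|x|^2$. In particular, it is skew-symmetric if $\re\tau=0$.

For fixed $\gamma>0$, the set of primal-dual solutions of \eqref{cp} is
\[
\mathcal{Z}=\{(x,b,c)\in\mathcal{H}^3\mid b=\gamma Bx,\ c\in\gamma Cx,\ -b-c\in\gamma Ax\}.
\]
To \emph{center} the problem at $(x^*,b^*,c^*)\in\mathcal{Z}$ means to replace $\gamma A,\gamma B,\gamma C$ by
\[
\gamma A(\cdot+x^*)+b^*+c^*,\qquad\gamma B(\cdot+x^*)-b^*,\qquad\gamma C(\cdot+x^*)-c^*.
\]
Each of the three graphs then contains $(0,0)$. The next lemma is a standard closedness argument, used in this setting in \cite{DY,WXC}.

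\begin{lemma}\label{closed}
Let $a^k\in\gamma Ay^k$, $b^k=\gamma Bv^k$ and $c^k\in\gamma Cx^k$. If $a^k+b^k+c^k\to0$, $v^k-y^k\to0$ and $x^k-y^k\to0$, then every weak sequential cluster point of $(x^k,b^k,c^k)$ lies in $\mathcal{Z}$.
\end{lemma}
\begin{proof}
The operator $(x,b,c)\mapsto(\gamma Ax+b+c)\times((\gamma B)^{-1}b-x)\times((\gamma C)^{-1}c-x)$ is the sum of a maximal monotone operator and a bounded skew linear operator. It is therefore maximal monotone \cite[Corollary 25.5]{BC}, and its graph is sequentially weak--strong closed \cite[Proposition 20.38]{BC}. Its zero set is $\mathcal{Z}$, and its value at $(y^k,b^k,c^k)$ contains $(a^k+b^k+c^k,\,v^k-y^k,\,x^k-y^k)$.
\end{proof}

\section{Unifying schemes and main theoretical results}\label{s3}
A \emph{stationary linear splitting scheme}, or simply a \emph{scheme}, consists of a partition $I_A,I_B,I_C$ of $\{1,\dots,n\}$ and real matrices
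\[
F\in\mathbb{R}^{n_0\times n_0},\quad E\in\mathbb{R}^{n_0\times n},\quad P\in\mathbb{R}^{n\times n_0},\quad D\in\mathbb{R}^{n\times n},
\]
where $D$ is lower triangular with nonnegative diagonal. Given a stepsize $\gamma>0$ and an initial state $\xi^0\in\mathcal{H}^{n_0}$, it generates an \emph{orbit}
\begin{equation}\label{scheme}
w^k=P\xi^k-\gamma Du^k,\qquad u_i^k\in Tw_i^k\quad(i\in I_T,\ T\in\{A,B,C\}),\qquad\xi^{k+1}=F\xi^k-\gamma Eu^k.
\end{equation}
The points $w_1^k,\dots,w_n^k$ are computed in this order. The $i$th call is a resolvent with stepsize $\gamma D_{ii}$ if $D_{ii}>0$, and a forward evaluation if $D_{ii}=0$. Thus \eqref{scheme} is always well defined for monotone Lipschitz operators. The memory $n_0$ and the number of calls $n$ are arbitrary.

\begin{definition}\label{def}
1. A scheme is \emph{consistent} if, whenever $\mathcal{H}=\mathbb{R}$ and $A,B,C$ are constants with sum zero, $w^k$ converges to a multiple of $\one$ from every initial state.

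2. Let $M,N$ be two of the three operators. A scheme \emph{reduces to} one of the recursions \eqref{DR}--\eqref{FRB} if there are indices $i$ and $k_0\ge1$ with the following property. Whenever $\mathcal{H}$ is finite-dimensional, $M$ and $N$ are monotone and Lipschitz, the third operator is zero and $\xi^0=0$, the sequence $x^k=w_i^k$ satisfies that recursion for all $k\ge k_0$.

3. A scheme is \emph{unifying} if it is consistent and reduces to $\mathrm{RFB}(C,B)$, to $\mathrm{FRB}(A,B)$, and to $\mathrm{DR}(C,A)$ or $\mathrm{DR}(A,C)$.
\end{definition}

\begin{remark}\label{rem1}
Consistency only asks the evaluation points to approach a common solution on problems for which every point is a solution. Iteration \eqref{wxc} is a scheme with state $(z^k,y^k)$ and evaluation points $y^k,x^{k+1},y^{k+1}$. If $b,c,a$ are the corresponding values of $\gamma B,\gamma C,\gamma A$, then
\begin{equation}\label{wxc2}
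x^{k+1}=z^k-b-c,\qquad y^{k+1}=z^k-a-2b-2c,\qquad z^{k+1}=z^k-\lambda(a+b+c).
\end{equation}
Hence it is consistent. For $\lambda=1$ it is unifying, by \cite[Remark 3.1]{WXC}.
\end{remark}

We measure a scheme by its worst-case convergence factor
\[
\varrho(\gamma;\mu,L)=\sup\ \limsup_{k\to\infty}\ \max_i\|w_i^k-x^*\|^{1/k},
\]
where the supremum is over all problems in $\mathcal{P}(\mu,L)$ and all initial states.

\subsection{The index of a scheme}
The points $w^k$ depend on the stepsize and the operators only through $\gamma A,\gamma B,\gamma C$. We therefore take $\gamma=1$ up to and including Lemma~\ref{slow}. Put $g_0=D$ and $g_l=PF^{l-1}E$ for $l\ge1$. For $\xi^0=0$ we have
\begin{equation}\label{conv}
w^k=-\sum_{l=0}^kg_lu^{k-l}.
\end{equation}
The transfer matrix of the scheme is $G(\zeta)=D+P(\zeta I-F)^{-1}E$. Let $e_T\in\mathbb{R}^n$ denote the indicator vector of $I_T$.

\begin{lemma}\label{normal}
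For a consistent scheme, there are $\rho,r\in\mathbb{R}^n$ such that the following hold.

{\rm1.} The matrices $h_l=g_l-\one\rho^\top$ tend to zero geometrically.

{\rm2.} With $H=\sum_{l\ge0}h_l$, we have $He_T-r\in\mathbb{R}\one$ for $T\in\{A,B,C\}$.

{\rm3.} The number $\rho^\top e_T$ does not depend on $T$. It equals $1$ if the scheme is unifying.
\end{lemma}
\begin{proof}
For $A=B=C=0$ we have $w^k=PF^k\xi^0$. Taking the columns of $E$ as initial states, we find that $g_l\to\one\rho^\top$ for some $\rho$. A convergent sequence that satisfies a linear recurrence with constant coefficients converges geometrically. This proves statement~1.

For constant operators, $u^k=u$ is constant, and \eqref{conv} gives
\begin{equation}\label{const}
w^k=-(k+1)(\rho^\top u)\one-Hu+o(1),
\end{equation}
with a geometrically small error. For $u=e_T-e_A$, consistency yields $\rho^\top u=0$ and $Hu\in\mathbb{R}\one$. So we may take $r=He_A$. For $u=e_B$, the recursion $\mathrm{RFB}(C,B)$ reads $x^{k+1}=x^k-1$. If the scheme reduces to it, then $\rho^\top e_B=1$.
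\end{proof}

We call a consistent scheme \emph{normalized} if $\rho^\top e_T=1$. For such a scheme, let $R=\operatorname{diag}(r)$. By Lemma~\ref{normal} and analytic continuation,
\[
G(\zeta)=\frac{\zeta}{\zeta-1}\one\rho^\top+\sum_{l\ge0}h_l\zeta^{-l}
\]
in a punctured neighborhood of $1$. Hence, for small $s\ne0$, there is a convergent expansion with real coefficients
\begin{equation}\label{laurent}
\widetilde G(s):=e^{-sR}G(e^s)e^{sR}=\frac{\one\rho^\top}{s}+\sum_{l\ge0}G_ls^l.
\end{equation}
The conjugation amounts to regarding the $i$th call of iteration $k$ as taking place at time $k+r_i$. Since $G_0=\frac12\one\rho^\top+H-r\rho^\top+\one\rho^\top R$, Lemma~\ref{normal} gives real numbers $\pi_T$ such that
\begin{equation}\label{G0}
G_0e_T=\pi_T\one,\qquad T\in\{A,B,C\}.
\end{equation}
For $S,T\in\{A,B,C\}$, define $\Phi_{ST}$ and $\Gamma_{ST}$ by
\begin{equation}\label{Phi}
\Phi_{ST}(s):=\sum_{i\in I_S}\sum_{j\in I_T}\rho_i\widetilde G_{ij}(s)=\frac1s+\pi_T+\Gamma_{ST}\,s+O(s^2).
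\end{equation}
The \emph{index} of the scheme is
\begin{equation}\label{index}
\nu=(\Gamma_{AB}-\Gamma_{BA})+(\Gamma_{BC}-\Gamma_{CB})+(\Gamma_{CA}-\Gamma_{AC}).
\end{equation}

We next show that each bracket is determined by the corresponding two-operator method, however that method is implemented. Affine test problems cannot serve this purpose, since RFB and FRB coincide on them. We use a nonlinear problem in which one coordinate acts as a clock.

\begin{lemma}\label{parity}
If a normalized scheme reduces to $\mathrm{DR}(M,N)$ or $\mathrm{RFB}(M,N)$, then $\Gamma_{MN}-\Gamma_{NM}=1$. If it reduces to $\mathrm{FRB}(M,N)$, then $\Gamma_{MN}-\Gamma_{NM}=-1$. In particular, the index of a unifying scheme is an odd integer.
\end{lemma}
\begin{proof}
Fix a small, purely imaginary $s\ne0$. On the real vector space $\mathbb{R}\times\mathbb{C}\times\mathbb{C}$, define
\[
U(t,p,q)=(-1,\ e^{st},\ 0),\qquad V(t,p,q)=(0,\ 0,\ e^{-st}p).
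\]
Let $\{M,N\}=\{U,V\}$, in either order, let the third operator be zero, and let $\xi^0=0$. The resolvent equations of $U$ and $V$ can be solved uniquely, one coordinate after another. So both the scheme and the recursions \eqref{DR}--\eqref{FRB} are well defined.

\emph{Step 1: the reduction remains valid for this pair.} Fix $k\ge k_0$. Computing $w^0,\dots,w^{k+1}$ and evaluating the recursion at index $k$ involves finitely many points. Replace $p$ in the definition of $V$ by its projection onto a disc so large that none of these evaluations changes. For the Hilbert norm $(t^2+\eta^2|p|^2+\eta^4|q|^2)^{1/2}$, the Lipschitz constants of $U$ and $V$ are now $O(\eta)$ as $\eta\to0$. Thus, for each $\varepsilon>0$, the maps $U+\varepsilon\Id$ and $V+\varepsilon\Id$ are monotone and Lipschitz for a suitable inner product. Neither the scheme nor the recursion involves the inner product, so the recursion holds at index $k$ for these maps. Their resolvents, computed coordinate by coordinate, are jointly continuous in the argument and in $\varepsilon\ge0$. Letting $\varepsilon\to0$ proves the claim.

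\emph{Step 2: the drift of the scheme.} Suppose that $T=U$ and $S=V$, and write $w_i^k=(t_i^k,p_i^k,q_i^k)$. Let $\approx$ denote equality up to a geometrically decaying error. By \eqref{const} and Lemma~\ref{normal}, there is a constant $t_0$ with $t_i^k\approx k+r_i+t_0$ for all $i$.

For an input $u^k\approx e^{sk}u$, the right-hand side of \eqref{conv} is $\approx-e^{sk}G(e^s)u$ plus a constant multiple of $\one$. Applying this to the second coordinate, we obtain a constant $p_\infty$ such that
\[
p_i^k\approx-e^{s(k+r_i+t_0)}\sum_{j\in I_T}\widetilde G_{ij}(s)+p_\infty.
\]
For $i\in I_S$, the third coordinate of $u_i^k$ is therefore
\[
e^{-st_i^k}p_i^k\approx-\sum_{j\in I_T}\widetilde G_{ij}(s)+p_\infty e^{-s(k+r_i+t_0)}.
\]
The last term has bounded partial sums. Another application of \eqref{conv} gives
\begin{equation}\label{drift}
\lim_{k\to\infty}q_i^k/k=\Phi_{ST}(s)\qquad\text{for every }i\in\{1,\dots,n\}.
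\end{equation}

\emph{Step 3: the drift of the classical methods.} All three recursions have the form $x^{k+1}=x^k-Mx^{k+1}-n^k$, where
\[
\begin{array}{ll}
\text{DR:}&n^k=Ny^k,\quad y^k=J_N(x^k-Mx^k),\\
\text{RFB:}&n^k=Ny^k,\quad y^k=2x^k-x^{k-1},\\
\text{FRB:}&n^k=2Nx^k-Nx^{k-1}.
\end{array}
\]
Write $x^k=(t^k,p^k,q^k)$ and consider large $k$. In every case $t^{k+1}=t^k+1$, and for DR and RFB the first coordinate of $y^k$ is $t^{k+1}$. Put
\[
v_k=e^{st^k},\qquad d=1-e^{-s},\qquad f=2e^{-s}-e^{-2s}=1-d^2,
\]
so that $v_{k+1}-v_k=dv_{k+1}$ and $2v_k-v_{k-1}=fv_{k+1}$. The sequence $1/v_k$ has bounded partial sums.

First let $N=U$ and $M=V$. Then $q^{k+1}-q^k=-p^{k+1}/v_{k+1}$. For DR and RFB we have $p^{k+1}-p^k=-v_{k+1}$, so $p^k=-v_k/d+\text{const}$ and $q^k/k\to1/d$. For FRB we have $p^{k+1}-p^k=-fv_{k+1}$, so $q^k/k\to f/d$.

Now let $M=U$ and $N=V$. Then $p^{k+1}-p^k=-v_{k+1}$ in all cases. For DR and RFB, the second coordinate of $y^k$ is
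\[
p^k-v_k=2p^k-p^{k-1}=-fv_{k+1}/d+\text{const},
\]
so $q^k/k\to f/d$. For FRB we have $q^{k+1}-q^k=-2p^k/v_k+p^{k-1}/v_{k-1}$, so $q^k/k\to1/d$.

By \eqref{drift}, the pair $(\Phi_{MN}(s),\Phi_{NM}(s))$ equals $(1/d,f/d)$ for DR and RFB, and $(f/d,1/d)$ for FRB. Since $(1-f)/d=d=s+O(s^2)$, comparing the coefficients of $s$ proves the lemma.
\end{proof}

\subsection{Divergence analysis}
We now turn a nonzero index into an instability. Let $A,B,C$ act on $\mathbb{H}$ as left multiplication by
\begin{equation}\label{quat}
\tau_A=\alpha\qi,\qquad\tau_B=m+\sigma\qj,\qquad\tau_C=-\alpha\qi-\sigma\qj+\theta\qk,
\end{equation}
where $\alpha,\sigma,\theta,m$ are real.

\begin{lemma}\label{slow}
Consider a normalized scheme with index $\nu\ne0$ and stepsize $1$. There are $\delta,c_0\in(0,1]$ for which the following statements hold for the problem \eqref{quat}.

{\rm1.} If $\alpha,\sigma\in(0,\delta]$ and $0\le m\le c_0\alpha^2\sigma^2$, then for some $\theta$ with $0<|\theta|\le\alpha\sigma$ there is an orbit along which every $|w_i^k|$ grows exponentially.

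{\rm2.} If $\alpha=\sigma=\theta=0$ and $m\in(0,\delta]$, there is an orbit with $\lim_k|w_i^k|^{1/k}\ge1-2m$ for every $i$.
\end{lemma}
\begin{proof}
Let $\TT$ be the diagonal quaternion matrix whose $i$th entry is $\tau_T$ for $i\in I_T$. Consider the equations
\begin{equation}\label{mode}
W=\one-\sum_{l\ge0}G_l\TT Ws^l,\qquad s=-\rho^\top\TT W
\end{equation}
for $(W,s)\in\mathbb{H}^n\times\mathbb{H}$. For $\TT=0$ they read $W=\one$, $s=0$. By the implicit function theorem, they have a locally unique solution near $(\one,0)$, which is real-analytic in small $(\alpha,\sigma,\theta,m)$.

Suppose that $s\ne0$. We claim that
\begin{equation}\label{orbit}
w_i^k=W_ie^{(k+r_i)s},\qquad u^k=\TT w^k
\end{equation}
is an orbit. Regard $\mathbb{H}$ as a vector space over a subfield that is isomorphic to $\mathbb{C}$ and contains $s$, with scalars acting from the right. Then $\TT$ is linear, and \eqref{mode} gives $W=-\widetilde G(s)\TT W$, that is, $w^0=-G(e^s)u^0$. For small $s\ne0$, the scalar $e^s$ is not an eigenvalue of $F$. The states $\xi^0=-(e^sI-F)^{-1}Eu^0$ and $\xi^k=\xi^0e^{ks}$ then satisfy \eqref{scheme}, which proves the claim. As $W_i\ne0$, we have
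\[
\lim_{k\to\infty}|w_i^k|^{1/k}=e^{\chi},\qquad\text{where }\chi(\alpha,\sigma,\theta,m):=\re s.
\]
For $\alpha=\sigma=\theta=0$, equation \eqref{mode} gives $s=-m+O(m^2)$. This proves statement~2.

Next let $\theta=m=0$, and put $\varpi=\sum_T\pi_T\tau_T\in\operatorname{span}\{\qi,\qj\}$. By \eqref{G0} and the normalization,
\begin{equation}\label{inv}
(I+G_0\TT)\one=\one(1+\varpi),\qquad\rho^\top\TT\one=\tau_A+\tau_B+\tau_C=0.
\end{equation}
So the solution of \eqref{mode} is $s=0$, $W=\one X$, where $X=(1+\varpi)^{-1}\in\operatorname{span}\{1,\qi,\qj\}$. Differentiating \eqref{mode} with respect to $\theta$ at this point yields
\[
(I+G_0\TT)W'=-\one\pi_C\qk X-G_1\TT\one Xs',\qquad s'=-\qk X-\rho^\top\TT W'.
\]
By \eqref{inv}, $\rho^\top\TT(I+G_0\TT)^{-1}\one=0$. Eliminating $W'$, we obtain
\[
s'=-\qk X+\rho^\top\TT(I+G_0\TT)^{-1}G_1\TT\one Xs'.
\]
With $\varepsilon=|\alpha|+|\sigma|$, we have $X=1+O(\varepsilon)$ and $s'=-\qk+O(\varepsilon)$. Therefore
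\[
s'=-\qk X-\Big(\sum_{S,T}\Gamma_{ST}\tau_S\tau_T\Big)\qk+O(\varepsilon^3).
\]
The products $\tau_A\tau_B$, $\tau_B\tau_C$ and $\tau_C\tau_A$ have imaginary part $\alpha\sigma\qk$. The reversed products have imaginary part $-\alpha\sigma\qk$, and the squares $\tau_T^2$ are real. Since $\re(\qk X)=0$, it follows from \eqref{index} that
\begin{equation}\label{dchi}
\partial_\theta\chi(\alpha,\sigma,0,0)=\nu\alpha\sigma+O(\varepsilon^3).
\end{equation}

Conjugation by $\qi$ and conjugation by $\qj$ are automorphisms of $\mathbb{H}$ that preserve real parts. They map solutions of \eqref{mode} to solutions for the parameters $(\alpha,-\sigma,-\theta,m)$ and $(-\alpha,\sigma,-\theta,m)$, respectively. By local uniqueness, $\chi$ is invariant under both sign changes. The analytic function in \eqref{dchi} is thus odd in $\alpha$ and odd in $\sigma$, so it equals $\alpha\sigma(\nu+O(\varepsilon^2))$.

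Recall that $\chi(\alpha,\sigma,0,0)=0$. By Taylor's formula, there are $\delta\in(0,1]$ and $M_0\ge|\nu|$ such that
\[
\chi\ge\tfrac12|\nu|\alpha\sigma|\theta|-M_0(\theta^2+m)
\]
whenever $\alpha,\sigma,|\theta|,m\in[0,\delta]$ and $\nu\theta\ge0$. Take $\theta=\nu\alpha\sigma/(4M_0)$ and $c_0=\nu^2/(32M_0^2)$. For $m\le c_0\alpha^2\sigma^2$, this gives $\chi\ge\nu^2\alpha^2\sigma^2/(32M_0)>0$, which proves statement~1.
\end{proof}

\begin{theorem}\label{main}
For every unifying scheme there is a constant $K$, depending only on the scheme, such that the following statements hold for all $\gamma,L>0$ and $0<\mu\le L/2$.

{\rm1.} There are skew-symmetric linear operators $A,B,C$ on $\mathbb{R}^4$, of norm at most $L$ and with invertible sum, for which the scheme has an exponentially divergent orbit.

{\rm2.} If $\gamma L>K\kappa^{-1/3}$, the scheme has an exponentially divergent orbit on an affine problem in $\mathcal{P}(\mu,L)$ of dimension at most four.

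{\rm3.} If $\gamma>K\mu/L^2$, the scheme has an exponentially divergent orbit on an affine problem of dimension at most four in which $B$ is $\mu$-strongly monotone and $L$-Lipschitz, and $A,C$ are skew-symmetric, with no bound imposed on their norms.

{\rm4.} $\varrho(\gamma;\mu,L)\ge1-K\kappa^{-4/3}$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{normal} and~\ref{parity}, the scheme is normalized and $\nu\ne0$. We apply Lemma~\ref{slow} with $\gamma A,\gamma B,\gamma C$ given by \eqref{quat}. Put $K_1=16/(c_0\delta^4)$ and $K=2K_1/\delta$.

1: Take $m=0$ and $\alpha=\sigma=\min\{\delta,\gamma L/2\}$. Then $|\tau_T|\le\sqrt3\,\alpha\le\gamma L$ for each $T$, and $\tau_A+\tau_B+\tau_C=\theta\qk\ne0$.

2 and 3: We prove both with $K_1$ in place of $K$. Suppose first that $\gamma L\le2$. Take $m=\gamma\mu$ and $\sigma=\delta\gamma L/2$, so that $|\tau_B|\le\gamma L$. For statement~2, take $\alpha=\sigma$. The problem then lies in $\mathcal{P}(\mu,L)$, and the condition $m\le c_0\alpha^2\sigma^2$ reads $(\gamma L)^3\ge K_1/\kappa$, which holds because $K_1\ge1$. For statement~3, take $\alpha=\delta$. The condition then reads $\gamma\ge K_1\mu/(4L^2)$.

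Suppose now that $\gamma L>2$. Take $\mathcal{H}=\mathbb{R}$, $A=C=0$, $\gamma Bx=\ell(x-1)$ and $\xi^0=0$. Let $x^k$ be the sequence in the reduction to RFB. Each error $\epsilon_k=x^k-1$ is a rational function of $\ell\ge0$, and it equals $-1$ at $\ell=0$. For $k\ge k_0$,
\[
\epsilon_{k+1}=(1-2\ell)\epsilon_k+\ell\epsilon_{k-1}.
\]
The characteristic roots are $\zeta_\pm=\frac12-\ell\pm\frac12\sqrt{1+4\ell^2}$. For $\ell\in[\gamma L/2,\gamma L]$, the problem lies in $\mathcal{P}(\mu,L)$, and $\zeta_-<-1$ while $0<\zeta_+<1$. So the orbit diverges exponentially unless $\epsilon_{k_0+1}=\zeta_+\epsilon_{k_0}$. This identity cannot hold on the whole interval, since $\epsilon_{k_0}\not\equiv0$ and $1+4\ell^2$ is not the square of a rational function.

4: If $\gamma L>K_1\kappa^{-1/3}$, we have just seen that $\varrho>1$. Otherwise $m=\gamma\mu\le K_1\kappa^{-4/3}$. If $m\le\delta$, statement~2 of Lemma~\ref{slow} gives $\varrho\ge1-2m\ge1-K\kappa^{-4/3}$. If $m>\delta$, then $K\kappa^{-4/3}>1$ and there is nothing to prove.
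\end{proof}

\begin{remark}
The operator $B$ in statement~3 is $\beta$-cocoercive with $\beta=\mu/L^2$. Thus every unifying scheme needs a condition $\gamma=O(\beta)$ like the one in \cite{WXC}, even if the Lipschitz constant of $B$ is known to be far smaller than $1/\beta$. FRB itself needs only $\gamma<1/(2L)$ \cite{MT}.
\end{remark}

For $\lambda\ne1$, iteration \eqref{wxc} is not unifying, but its index can be computed directly.

\begin{corollary}\label{relaxed}
The conclusions of Theorem~\ref{main} hold for \eqref{wxc} with any fixed $\lambda\in(0,2)$, where $K$ depends on $\lambda$.
\end{corollary}
\begin{proof}
Label the three calls by their operators, and put $h=\lambda/(\zeta-1)$. By \eqref{wxc2},
\[
G_{CA}=h,\quad G_{CB}=h+1,\quad G_{AB}=G_{AC}=h+2,\quad G_{BA}=\frac{h+1}{\zeta},\quad G_{BC}=\frac{h+2}{\zeta},
\]
and $\rho=\lambda\one$. Dividing $D$ and $E$ by $\lambda$, we may view \eqref{wxc} as a normalized scheme with stepsize $\lambda\gamma$. Neither this scaling nor the conjugation in \eqref{laurent} changes the quotient
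\[
\frac{G_{AB}G_{BC}G_{CA}}{G_{BA}G_{CB}G_{AC}}=1-\frac1{(h+1)^2}=1-\frac{s^2}{\lambda^2}+O(s^3),\qquad\zeta=e^s.
\]
By \eqref{Phi}, the same quotient equals $1+\nu s^2+O(s^3)$. Hence $\nu=-\lambda^{-2}\ne0$.

The proof of Theorem~\ref{main} now applies, except in the case $\lambda\gamma L>2$. In that case $\ell=\gamma L>1$, and we take $A=C=0$ and $B=L\,\Id$ on $\mathbb{R}$. The iteration matrix of $(z^k,y^k)$ has characteristic polynomial $(\zeta-1)(\zeta+2\ell)+\lambda\ell$. Its value at $-1$ is $2-(4-\lambda)\ell<0$, so it has a root below $-1$.
\end{proof}

\subsection{Convergence rates}
The next theorem shows that the exponents $1/3$ and $4/3$ in Theorem~\ref{main} cannot be improved.

\begin{theorem}\label{upper}
Let $A:\mathcal{H}\to\mathcal{H}$ be monotone and $L$-Lipschitz, let $B$ be $\mu$-strongly monotone and $L$-Lipschitz, and let $C$ be maximal monotone. If $\lambda=1$ and $0<\gamma L\le\frac1{16}\kappa^{-1/3}$, then the iterates of \eqref{wxc} satisfy
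\[
\|x^k-x^*\|^2+\|y^k-x^*\|^2=O\big((1-\gamma\mu/3)^k\big).
\]
Consequently, there is an absolute constant $K$ such that, for \eqref{wxc} with $\lambda=1$ and all $\kappa\ge2$,
\begin{equation}\label{twosided}
1-K\kappa^{-4/3}\le\inf_{\gamma>0}\varrho(\gamma;\mu,L)\le1-\tfrac1{96}\kappa^{-4/3}.
\end{equation}
\end{theorem}
\begin{proof}
Center the problem, shifting $x^k,y^k$ by $x^*$ and $z^k$ by $x^*+b^*+c^*$. This leaves \eqref{wxc} unchanged. Put $\ell=\gamma L$ and $m=\gamma\mu$, so that $m\le\ell\le1/16$ and $\ell^4/m\le16^{-3}$. Let $a^k=\gamma Ay^k$ and $b^k=\gamma By^k$. For $k\ge2$, define
\[
e^k=x^k-x^{k-1},\qquad\Delta_k=\|z^k-z^{k-1}\|=\|y^k-x^k\|,\qquad n_k=\max\{\|e^k\|,\|y^k-y^{k-1}\|\},
\]
and the Lyapunov function
\[
\Psi_k=\|z^k\|^2+\Delta_k^2+2\langle e^k,b^{k-1}\rangle+\tfrac14n_k^2.
\]

Monotonicity gives $\langle x^{k+1},z^k-b^k-x^{k+1}\rangle\ge0$ and $\langle y^{k+1},2x^{k+1}-z^k-y^{k+1}\rangle\ge0$. Adding these, as in \cite[(3.10)]{WXC}, we obtain
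\begin{equation}\label{u1}
\|z^{k+1}\|^2+\Delta_{k+1}^2\le\|z^k\|^2-2\langle x^{k+1},b^k\rangle.
\end{equation}
For $k\ge1$ we have $z^k=x^k-a^k$ and $y^k=x^k+z^k-z^{k-1}$. Hence, for $k\ge2$,
\[
x^{k+1}=y^k+(e^{k+1}-e^k)+(a^k-a^{k-1}).
\]
Moreover, $\langle y^k,b^k\rangle\ge m\|y^k\|^2$, $\langle e^k,b^k-b^{k-1}\rangle\le\ell n_k^2$, and
\[
2|\langle a^k-a^{k-1},b^k\rangle|\le2\ell^2n_k\|y^k\|\le m\|y^k\|^2+\frac{\ell^4}{m}n_k^2.
\]
It follows that
\begin{equation}\label{u2}
-2\langle x^{k+1},b^k\rangle\le-m\|y^k\|^2-2\langle e^{k+1},b^k\rangle+2\langle e^k,b^{k-1}\rangle+\Big(2\ell+\frac{\ell^4}{m}\Big)n_k^2.
\end{equation}
Next, $x^{k+1}=J_{\gamma C}(z^k-b^k)$ and $y^{k+1}=J_{\gamma A}\big((2J_{\gamma C}-\Id)(z^k-b^k)-b^k\big)$. By nonexpansiveness, $n_{k+1}\le\Delta_k+2\ell n_k$, and so
\begin{equation}\label{u3}
\tfrac14n_{k+1}^2\le\tfrac12\Delta_k^2+2\ell^2n_k^2.
\end{equation}
Put $\Sigma_k=\|y^k\|^2+\Delta_k^2+n_k^2$. Combining \eqref{u1}--\eqref{u3}, we arrive at
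\begin{equation}\label{u4}
\Psi_k-\Psi_{k+1}\ge m\|y^k\|^2+\tfrac12\Delta_k^2+\Big(\tfrac14-2\ell-2\ell^2-\frac{\ell^4}{m}\Big)n_k^2\ge m\Sigma_k.
\end{equation}

It remains to compare $\Psi_k$ with $\Sigma_k$. We have
\[
2|\langle e^k,b^{k-1}\rangle|\le2\ell n_k(\|y^k\|+n_k)\le\tfrac1{16}\|y^k\|^2+\tfrac3{16}n_k^2.
\]
The identity $y^k-a^k=z^k+(z^k-z^{k-1})$ gives
\[
\|z^k\|^2\le2(1+\ell)^2\|y^k\|^2+2\Delta_k^2,\qquad\|z^k\|^2+\Delta_k^2\ge\tfrac12(1-\ell)^2\|y^k\|^2.
\]
Therefore $0\le\Psi_k\le3\Sigma_k$. By \eqref{u4}, $\Psi_{k+1}\le(1-m/3)\Psi_k$ and $m\Sigma_k\le\Psi_k$, which proves the first assertion.

For $\gamma L=\frac1{16}\kappa^{-1/3}$, we get $\varrho\le(1-\kappa^{-4/3}/48)^{1/2}\le1-\kappa^{-4/3}/96$. The lower bound in \eqref{twosided} is statement~4 of Theorem~\ref{main}.
\end{proof}

\section{An algorithm without cocoercivity}\label{s4}
Theorem~\ref{main} uses all three reductions. The methods of Rieger and Tam \cite{RT} show that divergence can be avoided if either RFB or FRB is given up. Algorithm~\ref{alg} settles the remaining case, in which DR is given up. It uses one resolvent of $A$, one resolvent of $C$ and one new value of $B$ per iteration.

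\begin{algorithm}[H]
\caption{A common extension of RFB and FRB for \eqref{cp}.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization}: $x^0,v^0,p^0,p^{-1}\in\mathcal{H}$ and a stepsize $\gamma\in\left(0,\frac1{7L}\right]$.
\STATE \textbf{For} $k=0,1,2,\dots$ \textbf{compute}
\begin{align*}
y^{k+1}&=J_{\gamma A}(x^k-\gamma Bv^k-p^k),\\
v^{k+1}&=y^{k+1}-p^k+p^{k-1},\\
z^{k+1}&=y^{k+1}+p^k+\gamma Bv^k-\gamma Bv^{k+1},\\
x^{k+1}&=J_{\gamma C}(z^{k+1}),\\
p^{k+1}&=\tfrac12(p^k+z^{k+1}-x^{k+1}).
\end{align*}
\end{algorithmic}
\end{algorithm}

Throughout this section we write
\[
a^k=x^{k-1}-\gamma Bv^{k-1}-p^{k-1}-y^k\in\gamma Ay^k,\qquad b^k=\gamma Bv^k,\qquad c^k=z^k-x^k\in\gamma Cx^k,
\]
and $\eta^k=p^k-p^{k-1}$, $d^k=b^k-b^{k-1}$. For $k\ge1$, the algorithm gives
\begin{equation}\label{ids}
\begin{aligned}
a^k+b^k+c^k&=x^{k-1}-x^k,&\qquad c^k&=p^k+\eta^k,\\
y^k&=x^k+2\eta^k+d^k,&v^k&=y^k-\eta^{k-1}.
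\end{aligned}
\end{equation}

\begin{remark}
1. If $A=0$, then $a^k=0$. By \eqref{ids}, $v^{k+1}=x^k-b^k-c^k=2x^k-x^{k-1}$ for $k\ge1$. Also $z^{k+1}=x^k-\gamma Bv^{k+1}$. Hence $x^k$ follows $\mathrm{RFB}(C,B)$.

2. If $C=0$ and $p^0=p^{-1}=0$, then $p^k=0$, $v^k=y^k$ and $x^k=y^k-b^k+b^{k-1}$ for $k\ge1$. Hence $y^k$ follows $\mathrm{FRB}(A,B)$ for $k\ge2$.
\end{remark}

\subsection{Convergence analysis}
Fix $(x^*,b^*,c^*)\in\mathcal{Z}$ and center the problem at it. The algorithm is unchanged if $x^k,y^k,v^k$ are shifted by $x^*$, $p^k$ by $c^*$, and $z^k$ by $x^*+c^*$. In the centered variables, put $r^k=y^k-x^{k-1}$ and $q^k=\eta^{k-1}+\frac12d^k$, and define
\begin{align*}
Q_k&=\langle y^k,a^k\rangle+\langle v^k,b^k\rangle+\langle x^k,c^k\rangle\ge0,\\
\mathcal{D}_k&=\tfrac12\|r^k\|^2+\tfrac34\|q^k\|^2+\tfrac14\|q^{k-1}\|^2,\\
\mathcal{N}_k&=\tfrac12\|x^k\|^2+\|p^k\|^2+\|\eta^k\|^2+\tfrac14\|q^k\|^2+\tfrac3{10}\|d^k\|^2.
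\end{align*}
The Lyapunov function is $\phi_k=\mathcal{N}_k+\langle b^k,p^{k-1}\rangle$.

\begin{lemma}\label{lyap}
For $k\ge2$, we have $\frac17\mathcal{N}_k\le\phi_k\le\frac{13}7\mathcal{N}_k$ and
\begin{equation}\label{desc}
\phi_k+Q_k+\tfrac1{10}\mathcal{D}_k+\tfrac1{20}\|d^k\|^2\le\phi_{k-1}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{ids},
\begin{equation}\label{vk}
v^k=x^k+2\eta^k-q^k+\tfrac32d^k.
\end{equation}
The Cauchy--Schwarz inequality gives $\|v^k\|^2\le(2+4+4+\frac{15}2)\mathcal{N}_k\le18\mathcal{N}_k$ and $\|p^{k-1}\|^2=\|p^k-\eta^k\|^2\le2\mathcal{N}_k$. Since $\|b^k\|\le\frac17\|v^k\|$, we get $|\langle b^k,p^{k-1}\rangle|\le\frac67\mathcal{N}_k$. This proves the first claim.

Again by \eqref{ids},
\[
Q_k=\langle y^k,x^{k-1}-x^k\rangle-\langle y^k-x^k,c^k\rangle-\langle\eta^{k-1},b^k\rangle.
\]
We substitute the identities
\begin{align*}
2\langle y^k,x^{k-1}-x^k\rangle&=\|x^{k-1}\|^2-\|x^k\|^2-\|r^k\|^2+\|y^k-x^k\|^2,\\
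\tfrac12\|y^k-x^k\|^2-\langle y^k-x^k,c^k\rangle&=\tfrac12\|d^k\|^2-2\langle\eta^k,p^k\rangle-\langle d^k,p^{k-1}\rangle,\\
2\langle\eta^k,p^k\rangle&=\|p^k\|^2-\|p^{k-1}\|^2+\|\eta^k\|^2,\\
\langle d^k,p^{k-1}\rangle+\langle\eta^{k-1},b^k\rangle&=\langle b^k,p^{k-1}\rangle-\langle b^{k-1},p^{k-2}\rangle+\langle d^k,\eta^{k-1}\rangle.
\end{align*}
With $V_k=\frac12\|x^k\|^2+\|p^k\|^2+\|\eta^k\|^2+\langle b^k,p^{k-1}\rangle$, the result is
\[
Q_k=V_{k-1}-V_k-\tfrac12\|r^k\|^2-\|q^k\|^2+\tfrac34\|d^k\|^2.
\]
Equivalently,
\begin{equation}\label{n1}
\phi_k+Q_k+\mathcal{D}_k=\phi_{k-1}+\tfrac{21}{20}\|d^k\|^2-\tfrac3{10}\|d^{k-1}\|^2.
\end{equation}

To bound $d^k$, note that \eqref{ids} gives
\[
v^k-v^{k-1}=r^k-3\eta^{k-1}+\eta^{k-2}-d^{k-1}=r^k-3q^k+q^{k-1}+\tfrac32d^k-\tfrac32d^{k-1}.
\]
Let $Y=\|r^k\|+3\|q^k\|+\|q^{k-1}\|$, so that $Y^2\le(2+12+4)\mathcal{D}_k$. From $7\|d^k\|\le\|v^k-v^{k-1}\|$ we obtain $11\|d^k\|\le2Y+3\|d^{k-1}\|$. By the Cauchy--Schwarz inequality, $(2Y+3\|d^{k-1}\|)^2\le(8+3)(\frac12Y^2+3\|d^{k-1}\|^2)$. Hence
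\[
\tfrac{11}{10}\|d^k\|^2\le\tfrac9{10}\mathcal{D}_k+\tfrac3{10}\|d^{k-1}\|^2.
\]
Adding this to \eqref{n1} proves \eqref{desc}.
\end{proof}

\begin{theorem}\label{newthm}
Let $A$ and $C$ be maximal monotone, let $B$ be monotone and $L$-Lipschitz, and suppose that \eqref{cp} has a solution. For Algorithm~\ref{alg} with $0<\gamma\le1/(7L)$, the following statements hold.

{\rm1.} The sequences $x^k$, $y^k$ and $v^k$ converge weakly to a common solution of \eqref{cp}.

{\rm2.} There is an absolute constant $c>0$ with the following property. If $B$ is $\mu$-strongly monotone and at least one of $A,C$ is an $L$-Lipschitz map on $\mathcal{H}$, then
\[
\|x^k-x^*\|+\|y^k-x^*\|+\|v^k-x^*\|=O\big((1-c\gamma\mu)^k\big).
\]
In particular, $\varrho(\frac1{7L};\mu,L)\le1-c/(7\kappa)$.
\end{theorem}
\begin{proof}
1: By Lemma~\ref{lyap}, $\phi_k$ converges, $\mathcal{N}_k$ is bounded, and $r^k,q^k,d^k\to0$. Hence $\eta^k\to0$. By \eqref{ids}, the sequences $y^k-x^k$, $v^k-y^k$, $c^k-p^k$ and $a^k+b^k+c^k=y^k-x^k-r^k$ tend to zero.

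Let $\omega^k=(x^k,b^k,c^k)$ in the original variables. This sequence is bounded, and its weak cluster points lie in $\mathcal{Z}$ by Lemma~\ref{closed}. Define
\[
\Omega(x,b,c)=\tfrac12\|x\|^2+\|c\|^2+\langle b,c\rangle.
\]
If the problem is centered at $\omega\in\mathcal{Z}$, then $\phi_k-\Omega(\omega^k-\omega)\to0$. So $\Omega(\omega^k-\omega)$ converges for every $\omega\in\mathcal{Z}$.

We conclude by Opial's argument. Let $\omega_1,\omega_2$ be weak cluster points. The difference $\Omega(\omega^k-\omega_1)-\Omega(\omega^k-\omega_2)$ converges, and it is a continuous affine function of $\omega^k$. Its limits along the two subsequences are $-\Omega(\omega_1-\omega_2)$ and $\Omega(\omega_1-\omega_2)$, so both vanish. Write $\omega_1-\omega_2=(x,b,c)$. Then $\|b\|\le\frac17\|x\|$, and $\Omega(x,b,c)=0$ forces $x=b=c=0$. Thus $\omega^k$ converges weakly to a point of $\mathcal{Z}$.

2: We return to centered variables. Now $Q_k\ge\gamma\mu\|v^k\|^2$. Put
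\[
\mathcal{R}_k=\tfrac1{10}\mathcal{D}_k+\tfrac1{20}\|d^k\|^2,\qquad\Theta_k=\|v^k\|^2+\mathcal{R}_k+\mathcal{R}_{k+1}.
\]
Call a vector controlled if its squared norm is at most an absolute constant times $\Theta_k$. The vectors $v^k,b^k,r^k,q^k,d^k$ and $\eta^k=q^{k+1}-\frac12d^{k+1}$ are controlled. So are $x^k$ and $y^k$, by \eqref{vk} and \eqref{ids}.

If $C$ is $L$-Lipschitz, then $\|c^k\|\le\frac17\|x^k\|$. If $A$ is $L$-Lipschitz, then $\|a^k\|\le\frac17\|y^k\|$ and $c^k=y^k-x^k-r^k-a^k-b^k$. In either case $c^k$ and $p^k=c^k-\eta^k$ are controlled. Hence $\phi_k\le K_2\Theta_k$ for an absolute constant $K_2$. Since $\gamma\mu\le1$, two applications of \eqref{desc} give
\[
\phi_{k-1}-\phi_{k+1}\ge\gamma\mu\,\Theta_k\ge\frac{\gamma\mu}{K_2}\phi_k\ge\frac{\gamma\mu}{K_2}\phi_{k+1}.
\]
Thus $\phi_k=O\big((1+\gamma\mu/K_2)^{-k/2}\big)$. The claim follows, because $\|x^k\|^2$, $\|y^k\|^2$ and $\|v^k\|^2$ are bounded by absolute multiples of $\mathcal{N}_k\le7\phi_k$.
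\end{proof}

\section{Discussions and conclusions}\label{s5}
A consistent stationary linear scheme that contains DR, RFB and FRB cannot converge on all monotone Lipschitz problems. On $\mathcal{P}(\mu,L)$, it asymptotically needs at least a constant multiple of $\kappa^{4/3}$ iterations per digit of accuracy in the worst case. The unrelaxed method of Wang, Xia and Cai attains this order, so its exponent is optimal among unifying schemes. Algorithm~\ref{alg} contains both reflected methods and needs only $O(\kappa)$ iterations per digit. Requiring the DR reduction as well therefore costs at least a factor of order $\kappa^{1/3}$.

The constant $K$ in Theorem~\ref{main} depends on the matrices of the scheme. The quantitative statements thus concern a fixed scheme whose stepsize is tuned, whereas statement~1 holds however the matrices are chosen. Methods with line searches or iteration-dependent coefficients are not covered, and we do not know whether they can avoid the obstruction. Finally, the constant $1/7$ in Algorithm~\ref{alg} is not claimed to be optimal. By \cite{She}, no extension of FRB admits $\gamma L\ge1/2$, and it would be interesting to know how close a common extension of RFB and FRB can come to this value.

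\end{document}
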